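\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title{THE LEAST DIMENSION OF THE PARETO LIKE SET OF A GENERALIZED MINKOWSKI SET WITH POLYHEDRAL RECESSION CONE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that the Pareto like set of a generalized Minkowski set with polyhedral recession cone has at least half the dimension of the set. More precisely, if the set, its recession cone and its lineality have dimensions $m$, $d$ and $l$, then the Pareto like set contains a topological ball of dimension $\max\{m-d+l,\lceil (m+l)/2\rceil\}$. This bound is attained for every triple $(m,d,l)$ that can occur. Polyhedrality cannot be dropped: in every dimension $m\geq 2$ there are Minkowski sets with a one-dimensional Pareto like set whose recession cones are arbitrarily close to the nonnegative orthant.
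\end{abstract}

\section{Introduction}

By a theorem of Klee \cite{Kl}, a closed convex subset of $\R^n$ that contains no line is the convex hull of its extreme points and extreme rays. The sets for which the extreme points suffice are the \emph{Minkowski sets} of Mart\'{\i}nez-Legaz and Pintea \cite{MP16}. In \cite{MP23}, these authors allowed lines by introducing the \emph{generalized Minkowski sets}, the closed convex sets that are convex hulls of their minimal faces. Their last theorem concerns the \emph{Pareto like set} $M(C)$, that is, the efficient set of $C$ with respect to its own recession cone, which is also used in the theory of Motzkin decompositions \cite{GGMT}. It states that $C$ is generalized Minkowski if $M(C)$ is the whole relative boundary of $C$ and $\dim C-\dim\lin C\geq2$ \cite[Theorem 24]{MP23}. The condition $M(C)=\rbd C$ was studied further by Moldovan and Pintea \cite{MoP}.

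We ask how much of this sufficient condition is necessary: how small can $M(C)$ be when $C$ is generalized Minkowski? Our main result is that
\[
\dim M(C)\geq \tfrac12\dim C\qquad\text{if the recession cone of $C$ is polyhedral,}
\]
whatever the number of generators of the cone, and with no regularity assumption on $C$. Within the polyhedral case we find the exact minimum of $\dim M(C)$ in terms of the dimensions of $C$, its recession cone and its lineality. For other cones the behaviour is different, since a Minkowski set of any dimension $m\geq2$ can have a Pareto like set made of countably many segments.

The closest results that we know concern polyhedra with finitely many facets and no lines, for which $M(C)$ is the union of the bounded faces. Develin \cite{De} showed that this union has dimension between $\lceil n/3\rceil$ and $\lfloor n/2\rfloor$ for the polyhedra that define the tight spans of generic metrics on $n$ points. Eppstein and L\"offler \cite{EL} bounded the number of vertices of a polyhedron whose bounded faces have small dimension, and realized finite trees as complexes of bounded faces. An unbounded polyhedron is never a Minkowski set, so these results do not apply to our question, on which we have found no earlier lower bound.

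The material is arranged in four further sections. In the second section we attach to a closed convex set without lines an integer, read off from its normal cones, that bounds $\dim M(C)$ from below. The third section contains the main theorem. Its proof compares this integer for a set and for its faces, deduces that a counterexample of least dimension has polyhedral normal cones, and excludes it by the Borsuk--Ulam theorem. The fourth section shows that the bound is attained, and the last one gives the examples with one-dimensional Pareto like sets.

\section{Definitions and preliminary results}

We follow the notation of \cite{MP23} and refer to \cite{R70} for standard convex analysis. Let $C\subseteq\R^n$ be nonempty, closed and convex. Its recession cone, lineality, support function and normal cone at $x$ are denoted by $0^+C$, $\lin C$, $\sigma_C$ and $N_C(x)$. The polar of a cone $K$ is $K^0$. The Pareto like set of $C$ is
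\[
M(C):=\{x\in C:(x-0^+C)\cap C\subseteq x+0^+C\}.
\]
The dimension of a nonconvex set means its topological dimension. We put
\[
F_C(u):=\{x\in C:u\in N_C(x)\}=\partial\sigma_C(u).
\]
If this set is nonempty, it is a face of $C$ with recession cone $0^+C\cap u^\perp$.

\begin{remark}\label{reduction}
Let $C_0:=C\cap(\lin C)^\perp$. By \cite[Theorem 17]{MP23}, $C$ is generalized Minkowski if and only if $C_0$ is Minkowski. The definitions give
\[
0^+C=0^+C_0+\lin C,\qquad M(C)=M(C_0)+\lin C,
\]
as well as $M(A\times B)=M(A)\times M(B)$. Every nonempty face of a Minkowski set is Minkowski. By Klee's theorem, a set without lines is Minkowski if and only if it has no \emph{extreme ray}, that is, no face that is a halfline.
\end{remark}

In the rest of this section $C$ contains no line. Then $x\in C$ belongs to $M(C)$ exactly when $(x-0^+C)\cap C=\{x\}$. The set
\[
\Omega(C):=\{u:\langle u,e\rangle<0\ \text{ for all } e\in 0^+C\setminus\{0\}\}
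\]
is nonempty, and it is the interior of both $(0^+C)^0$ and $\operatorname{dom}\sigma_C$. For $u\in\Omega(C)$, the face $F_C(u)$ is nonempty and compact. If $x\in F_C(u)$ and $e\in0^+C\setminus\{0\}$, then $\langle u,x-e\rangle>\sigma_C(u)$, so $x-e\notin C$. Hence
\[
M_0(C):=\bigcup_{u\in\Omega(C)}F_C(u)\subseteq M(C).
\]

For a closed convex cone $N$ and $u\in N$, let
\[
V(u,N):=\{e:u\pm\varepsilon e\in N\text{ for some }\varepsilon>0\},\qquad t(u,N):=\dim V(u,N).
\]
Thus $V(u,N)$ is the linear span of the smallest face of $N$ containing $u$. When $N$ is a normal cone, this face is known as a touching cone \cite[Section 2.2]{Sch}. The space $V(u,N)$ is unchanged if $N$ is replaced by a face containing $u$. For $p,q\in N$ one has $V(p,N)+V(q,N)\subseteq V(p+q,N)$. For a linear subspace $E$,
\begin{equation}\label{ext}
u\text{ is an extreme point of }N\cap(u+E)\iff E\cap V(u,N)=\{0\}.
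\end{equation}

\begin{definition}
The \emph{rank} of $C$ is
\[
k(C):=n-\min\{t(w,N_C(x)):x\in C,\ w\in N_C(x)\cap\Omega(C)\}.
\]
\end{definition}

The rank is invariant under translations. It does not depend on the ambient space either: if $C$ lies in a subspace $Y$, passing from $Y$ to $\R^n$ adds $Y^\perp$ to $\Omega(C)$, to each $N_C(x)$ and to each $V(w,N_C(x))$.

\begin{proposition}\label{easy}
If $C$ is a nonempty closed convex set without lines, then $k(C)\geq\dim C-\dim0^+C$.
\end{proposition}

\begin{proof}
We may assume that $\dim C=n$, so that the normal cones of $C$ contain no lines. Let $E:=(0^+C)^\perp$, $w\in\Omega(C)$ and $x\in F_C(w)$. The nonempty closed convex set $N_C(x)\cap(w+E)$ has an extreme point $w'$, and $w'\in w+E\subseteq\Omega(C)$. By (\ref{ext}), $t(w',N_C(x))\leq n-\dim E$.
\end{proof}

\begin{proposition}\label{ball}
Let $C\subseteq\R^n$ be a nonempty closed convex set without lines. There exist a subspace $E$ of dimension $k(C)$, a closed ball $B$ of positive radius in $E$ and a continuous mapping $\xi:B\to M_0(C)$ such that $\pi\circ\xi$ is the identity of $B$, where $\pi$ is the orthogonal projection onto $E$.

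In particular, $M_0(C)$ contains a topological ball of dimension $k(C)$.
\end{proposition}

\begin{proof}
Let $x$ and $w$ attain the minimum that defines $k(C)$, and put $E:=V(w,N_C(x))^\perp$. Let $f$ be the restriction of $\sigma_C$ to $w+E$. The graph of $\langle x,\cdot\rangle$ supports $\epi f$ and touches it exactly over $N_C(x)\cap(w+E)$. By (\ref{ext}), $(w,f(w))$ is therefore an extreme point of $\epi f$. By Straszewicz's theorem \cite[Theorem 18.6]{R70}, it is a limit of exposed points. Hence there are $w_0\in(w+E)\cap\Omega(C)$ and $a_0\in E$ such that $w_0$ is the only minimizer of $\sigma_C-\langle a_0,\cdot\rangle$ on $w+E$.

Since $\sigma_C$ is continuous at $w_0$, the optimality condition gives $x_0\in\partial\sigma_C(w_0)$ with $\pi(x_0)=a_0$. On $N_C(x_0)\cap(w+E)$, the function $\sigma_C-\langle a_0,\cdot\rangle$ equals $\langle x_0-a_0,\cdot\rangle$, which is constant there. Thus
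\begin{equation}\label{transv}
N_C(x_0)\cap(w_0+E)=\{w_0\},\qquad\text{and hence}\qquad N_C(x_0)\cap E=\{0\}.
\end{equation}
The second equality shows that $a_0$ lies in the interior $U$ of $\pi(C)$ in $E$.

For $a\in U$, let $\xi(a)$ be the point of $C\cap\pi^{-1}(a)$ nearest to $x_0+w_0$. Then $\xi(a_0)=x_0$. The distance $\|\xi(a)-x_0-w_0\|$ is a finite convex function of $a\in U$, so it is continuous. Since $C$ is closed and nearest points are unique, $\xi$ is continuous too. As $U=\pi(\ri C)$, the sum rule for normal cones provides $e(a)\in E$ with
\[
v(a):=x_0+w_0-\xi(a)+e(a)\in N_C(\xi(a)).
\]
We claim that $e(a)\to0$ as $a\to a_0$. Otherwise, along some sequence, $e(a)$ tends to a vector $e\neq0$ or $\|e(a)\|\to\infty$. The graph of $N_C$ is closed. So in the first case $w_0+e\in N_C(x_0)$, and in the second case a cluster point of $v(a)/\|e(a)\|$ is a unit vector in $N_C(x_0)\cap E$. Both contradict (\ref{transv}). Therefore $v(a)\to w_0\in\Omega(C)$, and $\xi(a)\in M_0(C)$ for all $a$ in a small ball around $a_0$.
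\end{proof}

\section{Generalized Minkowski sets with a polyhedral recession cone}

In this section we prove the lower bound, along with its counterparts for bounded faces and for epigraphs.

\begin{theorem}\label{main}
Let $C\subseteq\R^n$ be a generalized Minkowski set whose recession cone is polyhedral, and let $m:=\dim C$, $d:=\dim0^+C$ and $l:=\dim\lin C$. Then $M(C)$ contains a topological ball of dimension
\[
\mu(m,d,l):=\max\left\{m-d+l,\ \left\lceil\frac{m+l}{2}\right\rceil\right\}.
\]
If $l=0$, then moreover $k(C)\geq\mu(m,d,0)\geq m/2$.
\end{theorem}

\begin{corollary}\label{faces}
Let $C$ be a nonempty closed convex set with no lines, a polyhedral recession cone and at most countably many faces. Then $C$ has an extreme ray or a bounded face of dimension at least $\frac12\dim C$.
\end{corollary}

\begin{proof}
If $C$ has no extreme ray, it is Minkowski, so $k(C)\geq\frac12\dim C$. The ball $B$ of Proposition \ref{ball} is covered by the projections of the bounded faces of $C$. There are countably many of them, so one has dimension at least $k(C)$.
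\end{proof}

\begin{corollary}
Let $f:\R^n\to\R$ be a convex function whose epigraph is Minkowski and whose recession function $f0^+$ is polyhedral, and let $Q:=\partial(f0^+)(0)$. Then $\{x:\partial f(x)\cap\inte Q\neq\emptyset\}$ contains a topological ball of dimension $\lceil(n+1)/2\rceil$.
\end{corollary}

\begin{proof}
Every vector of $\Omega(\epi f)$ is a positive multiple of some $(q,-1)$ with $q\in\inte Q$. Hence $M_0(\epi f)$ consists of points $(x,f(x))$ with $x$ in the stated set. Apply Theorem \ref{main} and Proposition \ref{ball} to $\epi f$, and project the graph of $f$ homeomorphically onto $\R^n$.
\end{proof}

The proof of Theorem \ref{main} rests on two lemmas. The first one compares the rank of a set with that of a face. Its vector $u$ may lie on the relative boundary of the normal cone, which will be essential.

\begin{lemma}\label{lift}
Let $C\subseteq\R^n$ be a closed convex set with no lines and a polyhedral recession cone. Let $F$ be a nonempty face of $C$, let $x_0\in\ri F$, and let $u\in N_C(x_0)$ satisfy $0^+C\cap u^\perp=0^+F$. Then
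\[
k(C)\geq k(F)+n-\dim F-t(u,N_C(x_0)).
\]
\end{lemma}

\begin{proof}
We assume that $x_0=0$, and put $Y:=\operatorname{span}F$ and $Z:=Y^\perp$. Then $F=C\cap Y$, $\sigma_C\geq0$ and $N_C(0)=\{v:\sigma_C(v)=0\}\subseteq Z$. Choose $y\in F$ and $w\in N_F(y)\cap\Omega(F)$ attaining the minimum that defines $k(F)$, and let
\[
E_1:=Z\cap V(u,N_C(0))^\perp,\qquad E_2:=V(w,N_F(y))^\perp.
\]
Since $Z\subseteq V(w,N_F(y))$, we have $E_2\subseteq Y$, so $E_1\perp E_2$. The assertion is that $k(C)\geq\dim(E_1+E_2)$. Suppose that it is false.

We first place small boxes inside $\Omega(C)$. There is $\eta>0$ such that
\begin{equation}\label{inside}
u+p\in\Omega(C)\qquad\text{whenever }p\in\Omega(F)\text{ and }\|p\|<\eta.
\end{equation}
Indeed, $0^+C$ is generated by finitely many nonzero vectors $e$. If $\langle u,e\rangle<0$, then $\langle u+p,e\rangle<0$ for all small $p$. Otherwise $e\in0^+F$, and $\langle u+p,e\rangle=\langle p,e\rangle<0$.

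By \cite[Corollary 16.4.1]{R70}, $\sigma_F$ is the closure of the proper convex function $v\mapsto\inf_{z\in Z}\sigma_C(v+z)$. The two functions thus agree on $\inte\operatorname{dom}\sigma_F=\Omega(F)$ \cite[Theorem 7.4]{R70}. Choose $z_j\in Z$ with $\sigma_C(w+z_j)\to\sigma_F(w)$, and then $\varepsilon_j>0$ with $\varepsilon_j\to0$ and $\varepsilon_jz_j\to0$. Fix $\delta\in(0,\eta)$ such that $w+b\in\Omega(F)$ for $\|b\|\leq\delta$. Put $p_j:=u+\varepsilon_j(w+z_j)$ and
\[
B_j:=\{p_j+a+\varepsilon_jb:\ a\in E_1,\ b\in E_2,\ \max\{\|a\|,\|b\|\}\leq\delta\}.
\]
The set $\Omega(F)$ is invariant under positive scaling and under translations by $Z$. So (\ref{inside}) gives $B_j\subseteq\Omega(C)$ for all large $j$.

For such $j$, take $x_j\in F_C(p_j)$. Every point $q$ of the compact convex set $N_C(x_j)\cap B_j$ satisfies
\[
t(q,N_C(x_j))\geq n-k(C)>n-\dim(E_1+E_2).
\]
By (\ref{ext}), all extreme points of this set lie in $\rbd B_j$. By the theorems of Minkowski and Carath\'eodory, $p_j$ is a convex combination
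\[
p_j=\sum_{i=0}^n\lambda_{ij}q_{ij},\qquad q_{ij}=p_j+a_{ij}+\varepsilon_jb_{ij}\in N_C(x_j),
\]
with $a_{ij}\in E_1$, $b_{ij}\in E_2$ and $\max\{\|a_{ij}\|,\|b_{ij}\|\}=\delta$. Passing to a subsequence, we assume that $\lambda_{ij}\to\lambda_i$, $a_{ij}\to a_i$ and $b_{ij}\to b_i$. As $E_1\perp E_2$, we have
\begin{equation}\label{bary}
\sum_i\lambda_ia_i=0,\qquad\sum_i\lambda_ib_i=0,\qquad\max\{\|a_i\|,\|b_i\|\}=\delta.
\end{equation}
The function $\sigma_C$ is sublinear, equals $\langle x_j,\cdot\rangle$ on $N_C(x_j)$ and vanishes at $u$. Hence
\begin{equation}\label{avg}
\sum_i\lambda_{ij}\sigma_C(q_{ij})=\sigma_C(p_j)\leq\varepsilon_j\sigma_C(w+z_j).
\end{equation}

We use (\ref{avg}) at two scales. First, its right hand side tends to $0$, and the terms on the left are nonnegative. Since $q_{ij}\to u+a_i$, lower semicontinuity yields $\sigma_C(u+a_i)=0$, that is, $u+a_i\in N_C(0)$, whenever $\lambda_i>0$. But $u$ is an extreme point of $N_C(0)\cap(u+E_1)$ by (\ref{ext}). So (\ref{bary}) forces $a_i=0$ for these $i$.

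Second, $\sigma_C(q_{ij})\geq\sigma_F(q_{ij})=\varepsilon_j\sigma_F(w+b_{ij})$, because $u,z_j,a_{ij}\in Z$. Dividing (\ref{avg}) by $\varepsilon_j$ and passing to the limit, we get
\[
\sum_i\lambda_i\sigma_F(w+b_i)\leq\sigma_F(w)=\sum_i\lambda_i\langle y,w+b_i\rangle.
\]
As $\sigma_F\geq\langle y,\cdot\rangle$, it follows that $w+b_i\in N_F(y)$ whenever $\lambda_i>0$. But $w$ is an extreme point of $N_F(y)\cap(w+E_2)$, so $b_i=0$ for these $i$ as well. Some $\lambda_i$ is positive, and this contradicts the last equality in (\ref{bary}).
\end{proof}

The second lemma is a variant, with a count of dimensions, of the topological Radon theorem of Bajm\'oczy and B\'ar\'any \cite{BB}, and like that theorem it is deduced from the Borsuk--Ulam theorem. The device of selecting a vertex in each fibre by a generic linear function is familiar from the theory of fiber polytopes \cite{BS}.

\begin{lemma}\label{BU}
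Let $n\geq1$, let $N\subseteq\R^n$ be an $n$-dimensional polyhedral cone without lines, and let $\varphi:N\to\R^{n-1}$ be continuous. Then there are distinct $p,q\in N$ such that
\[
\varphi(p)=\varphi(q)\qquad\text{and}\qquad t(p,N)+t(q,N)\leq t(p+q,N).
\]
\end{lemma}

\begin{proof}
Write $N=\{p:Ap\geq0\}$ with a matrix $A$ of rank $n$. For $y\in\R^n$, consider the polyhedron
\[
P_y:=N\cap(y+N)=\{p:Ap\geq(Ay)^+\},
\]
where the positive part is taken coordinatewise. It is nonempty, as $N-N=\R^n$. Choose a linear function $\ell$ that is positive on $N\setminus\{0\}$ and nonconstant on the kernel of any $n-1$ linearly independent rows of $A$. Then $\ell$ attains its minimum over $P_y$ on a bounded face with no edge, that is, at a single vertex $p(y)$.

The mapping $y\mapsto p(y)$ is continuous. To see this, consider the sets $I$ of $n$ linearly independent rows of $A$ such that $\ell$ is a nonnegative combination of these rows, and put $p_I(y):=A_I^{-1}(A_Iy)^+$. On the closed set $\{y:p_I(y)\in P_y\}$, the point $p(y)$ equals $p_I(y)$, which is continuous in $y$. By linear programming duality, these finitely many closed sets cover $\R^n$.

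The Borsuk--Ulam theorem now gives a unit vector $y$ with $\varphi(p(y))=\varphi(p(-y))$. Let $p:=p(y)$ and $q:=p(-y)$. From $P_{-y}=P_y-y$ we get $q=p-y\neq p$. If $e\in V(p,N)\cap V(q,N)$, then $p\pm\varepsilon e\in P_y$ for small $\varepsilon>0$, so $e=0$ because $p$ is a vertex of $P_y$. Both subspaces lie in $V(p+q,N)$, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The main task is to show that
\begin{equation}\label{half}
2k(C)\geq\dim C
\end{equation}
for every Minkowski set $C$ with polyhedral recession cone. Suppose that $C$ is a counterexample of least dimension. We may assume that $\dim C=n$. Then $n\geq1$, $2k(C)\leq n-1$, and the normal cones of $C$ contain no lines.

Put $K:=0^+C$. For $u\in K^0$, call the face $\tau(u):=K\cap u^\perp$ of $K$ the \emph{type} of $u$. Every normal vector of $C$ has a type, and there are finitely many types. For $u_i\in K^0$ and $\lambda_i\geq0$,
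\begin{equation}\label{type}
\tau\Big(\sum_i\lambda_iu_i\Big)=\bigcap_{\lambda_i>0}\tau(u_i),
\end{equation}
the empty intersection being $K$.

\medskip\noindent\emph{Step 1. Let $x\in C$ and $p,q\in N:=N_C(x)$. If $p+q\neq0$ and $\tau(p)=\tau(p+q)$, then}
\begin{equation}\label{key}
t(p+q,N)\leq n-\dim F_C(p+q)\leq2t(p,N)-1.
\end{equation}

Let $F:=F_C(p+q)$, $c:=n-\dim F$ and $x_0\in\ri F$. Every vector of $N_C(x_0)$ is orthogonal to $F-F$, and $x\in F$. Hence $N_C(x_0)=N\cap(x_0-x)^\perp$, and this is a face of $N$ of dimension at most $c$. It contains $p+q$, which gives the first inequality. Being a face, it also contains $p$, and $t(p,N_C(x_0))=t(p,N)$.

The set $F$ is Minkowski, has dimension less than $n$, and has the polyhedral recession cone $\tau(p+q)=K\cap p^\perp$. So $2k(F)\geq n-c$ by minimality. Lemma \ref{lift}, applied with $u=p$, yields
\[
n-1\geq2k(C)\geq(n-c)+2c-2t(p,N),
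\]
which is the second inequality.

\medskip\noindent\emph{Step 2. The extreme rays of any one normal cone of $C$ have distinct types. The normal cones are polyhedral, and there are countably many of them.}

If $p$ and $q$ generated distinct extreme rays of $N=N_C(x)$ with the same type, then (\ref{type}) and (\ref{key}) would give $2\leq t(p+q,N)\leq1$. So $N$ has finitely many extreme rays. As a closed convex cone without lines, it is generated by them.

If $p$ generates an extreme ray of $N$, then (\ref{key}) with $q=0$ shows that $\dim F_C(p)=n-1$. The relative interiors of the $(n-1)$-dimensional faces of $C$ are disjoint open subsets of its boundary, so there are countably many such faces. Each has one outer normal ray. Thus every normal cone is generated by a finite subfamily of one countable family of rays.

\medskip\noindent\emph{Step 3. There are infinitely many $x\in C$ with $\dim N_C(x)=n$.}

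The normal cones cover $\Omega(C)$. By Step 2, those of dimension less than $n$ cover a set of measure zero. The union of the $n$-dimensional ones is therefore dense in $K^0$. Suppose that these are only $N_C(x_1),\ldots,N_C(x_s)$. Being closed, they cover $K^0$, so $\sigma_C=\max_i\langle x_i,\cdot\rangle$ on $K^0$. This means that $C=\conv\{x_1,\ldots,x_s\}+K$. Then $C$ has finitely many extreme points and, being Minkowski, is compact. Proposition \ref{easy} gives $k(C)\geq n$, a contradiction.

\medskip\noindent\emph{Step 4. The final contradiction.}

By Steps 2 and 3 and the finiteness of the set of types, there are distinct $x,x'\in C$ whose normal cones are $n$-dimensional and have the same set of types of extreme rays. Let $u_1,\ldots,u_s$ generate the extreme rays of $N:=N_C(x)$, and choose $u_i'\in N_C(x')$ with $\tau(u_i')=\tau(u_i)$. Since
\[
\langle u_i,x-x'\rangle\geq0\geq\langle u_i',x-x'\rangle,
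\]
the segment $[u_i,u_i']$ contains a point $h_i$ of the hyperplane $H:=(x-x')^\perp$. By (\ref{type}), $\tau(h_i)=\tau(u_i)$.

Triangulate $N$ into simplicial cones without adding rays. Let $\varphi:N\to H\cap K^0$ be the continuous mapping that is linear on each of these cones and sends $u_i$ to $h_i$. By (\ref{type}), $\tau(\varphi(p))=\tau(p)$ for all $p\in N$.

As $\dim H=n-1$, Lemma \ref{BU} applies. Let $p,q$ be the points it provides, named so that $t(p,N)\leq t(q,N)$. From $\varphi(p)=\varphi(q)$ we get $\tau(p)=\tau(q)=\tau(p+q)$. Moreover $p+q\neq0$, because $p\neq q$ and $N$ contains no line. Now Lemma \ref{BU} and (\ref{key}) give
\[
2t(p,N)\leq t(p,N)+t(q,N)\leq t(p+q,N)\leq2t(p,N)-1.
\]
This contradiction proves (\ref{half}).

\medskip Finally, let $C$ be as in the theorem. By Remark \ref{reduction}, $C_0:=C\cap(\lin C)^\perp$ is a Minkowski set of dimension $m-l$, with a polyhedral recession cone of dimension $d-l$. Proposition \ref{easy} and (\ref{half}) give
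\[
k(C_0)\geq\max\{m-d,\lceil(m-l)/2\rceil\}=\mu(m,d,l)-l.
\]
The theorem follows from Proposition \ref{ball} and the orthogonal decomposition $M(C)=M(C_0)+\lin C$.
\end{proof}

\section{Generalized Minkowski sets that attain the bound}

The dimensions in Theorem \ref{main} satisfy $0\leq l\leq d\leq m$. The case $m=d=l+1$ does not occur, since $C\cap(\lin C)^\perp$ would then be a halfline. All other cases do occur, and the bound is attained in each of them by a suitable choice of the set and of its recession cone.

\begin{theorem}\label{sharp}
Let $0\leq l\leq d\leq m$ be integers that do not satisfy $m=d=l+1$. There is a generalized Minkowski set $C$ with polyhedral recession cone such that
\[
\dim C=m,\quad\dim0^+C=d,\quad\dim\lin C=l,\quad\dim M(C)=\mu(m,d,l).
\]
\end{theorem}

\begin{proof}
Multiplying a set by $\R^l$ adds $l$ to all four dimensions, so we may assume that $l=0$. For integers $a\geq0$ and $b\geq1$ with $a+b\geq2$, let
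\[
H_{a,b}:=\Big\{(x,y)\in\R^a\times(0,\infty)^b:\ \|x\|^2-\sum_{i=1}^b\log y_i\leq0\Big\}.
\]
The function in this formula, extended by $+\infty$, is lower semicontinuous, and it is strictly convex on its open domain. So $H_{a,b}$ is closed and convex, has dimension $a+b$, and its boundary is a smooth hypersurface consisting of extreme points. Its recession cone is $\{0\}\times\R^b_+$. It has no lines and no extreme rays, so it is Minkowski. Extreme points belong to $M(H_{a,b})$ and interior points do not, so $M(H_{a,b})$ is the boundary, of dimension $a+b-1$.

Products of Minkowski sets are Minkowski, and their recession cones and Pareto like sets are the products of those of the factors. If $2d\leq m$, take
\[
C:=(H_{1,1})^d\times[0,1]^{m-2d}.
\]
Then $\dim M(C)=d+(m-2d)=m-d=\mu(m,d,0)$.

If $2d>m$, then $m\geq2$ by assumption. Put $s:=\lfloor m/2\rfloor$ and write $m=m_1+\cdots+m_s$ with $m_i\in\{2,3\}$. Since $s\leq d\leq m$, we can write $d=b_1+\cdots+b_s$ with $1\leq b_i\leq m_i$. For $C:=\prod_iH_{m_i-b_i,b_i}$ we obtain $\dim M(C)=m-s=\lceil m/2\rceil=\mu(m,d,0)$.
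\end{proof}

\section{The role of the polyhedrality assumption}

By Theorem \ref{main}, a Minkowski set with recession cone $\R^n_+$ has a Pareto like set of dimension at least $n/2$. We now show that this fails for $n\geq3$ after an arbitrarily small change of the cone. Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and let $\mathbf 1:=e_1+\cdots+e_n$.

\begin{theorem}\label{tree}
For every $n\geq2$ and $\varepsilon>0$, there is a Minkowski set $C\subseteq\R^n$ with the following properties:
\begin{enumerate}
\item The cone $0^+C$ is $n$-dimensional, is contained in $\R^n_+$, and is at distance less than $\varepsilon$ from each $e_i$.
\item The set $M(C)$ is a countable union of segments, and $\dim M(C)=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a Minkowski set of dimension $m$ with an arbitrary recession cone of dimension $d$, Propositions \ref{easy} and \ref{ball} give $\dim M(C)\geq m-d$. If $2\leq d\leq m$, the product of $[0,1]^{m-d}$ with the set of Theorem \ref{tree} in $\R^d$ has a Pareto like set of dimension $m-d+1$. So for arbitrary cones this elementary bound is within one of the best possible.
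\end{remark}

The construction uses a linear reflection group of the kind studied by Tits and Vinberg \cite{Vi}. Its model is the three-dimensional Ryshkov polyhedron of binary quadratic forms (see \cite{Schu}), whose edges form an infinite tree. We prove directly the few properties of the group that we need.

Fix $c\geq3$ with $2/c<\varepsilon$, and define
\[
\ell_i(x):=c\sum_{j\neq i}x_j-2x_i,\qquad s_ix:=x+\ell_i(x)e_i\qquad(i=1,\ldots,n).
\]
Then $\ell_i(s_ix)=-\ell_i(x)$, so each $s_i$ is a linear involution. Let $W$ be the countable group that they generate. With inequalities between vectors read coordinatewise, put
\begin{gather*}
O:=\{x:x\geq\mathbf 1\},\qquad\Delta:=\{x\geq0:\ell_i(x)\geq0\text{ for all }i\},\\
C:=\{x:gx\in O\text{ for all }g\in W\}.
\end{gather*}
The set $C$ is closed, convex, $W$-invariant and contained in $O$. Since $c\geq3$,
\begin{equation}\label{pair}
\ell_i(x)+\ell_j(x)\geq x_i+x_j\qquad\text{for }x\geq0\text{ and }i\neq j.
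\end{equation}

\begin{lemma}\label{group}
The set $C$ has the following properties:
\begin{enumerate}
\item $O\cap\Delta\subseteq C$ and $\Delta\subseteq0^+C\subseteq\R^n_+$.
\item For every $x\in C$ there is $g\in W$ with $gx\in\Delta$.
\item Every point of $C\cap\Delta$ has a neighborhood in which $C$ coincides with $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We show that $gx\geq x$ for $x\in\Delta$ and $g\in W$. Write $g$ as a product of generators with no two consecutive ones equal, and apply them to $x$ one at a time. We claim that, just after $s_i$ has been applied, the current point $y$ satisfies $y\geq x$ and $\ell_i(y)\leq0$. This holds after the first step, because $x\in\Delta$. If it holds for $y$ and $j\neq i$, then $\ell_j(y)\geq0$ by (\ref{pair}), so $s_jy\geq y$ and $\ell_j(s_jy)\leq0$. This proves the claim. It follows that $O\cap\Delta\subseteq C$; in particular, $\mathbf 1\in C$. It also follows that $C+\Delta\subseteq C$. The last inclusion holds because $C\subseteq O$.

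2. Starting from $x$, apply $s_i$ whenever $\ell_i$ is negative at the current point. All the points obtained lie in $C\subseteq O$. Suppose that $\ell_i(y)<0$ and $\ell_j(s_iy)<0$ at two consecutive steps. Then $j\neq i$, and (\ref{pair}) at $s_iy$ gives $\ell_j(s_iy)\geq\ell_i(y)+2$. The negative values that are used thus increase by at least $2$ at each step, so the process stops, at a point of $\Delta$.

3. Let $x\in C\cap\Delta$. If all $\ell_i(x)$ are positive, every $y\in O$ near $x$ lies in $O\cap\Delta\subseteq C$. Otherwise, by (\ref{pair}), $\ell_i(x)=0$ for exactly one $i$. Then $s_ix=x$ and $x_i=\frac c2\sum_{j\neq i}x_j>1$. For $y\in O$ near $x$, the point $s_iy$ is also near $x$, and it differs from $y$ only in the $i$th coordinate, so $s_iy\in O$. One of $y$ and $s_iy$ lies in $\Delta$, and hence in $C$. By invariance, $y\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
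The cone $\Delta$ contains $\mathbf 1$ in its interior. For $i\neq j$, it also contains $e_i+e_j$ and $e_i+\frac2ce_j$. So the first property follows from Lemma \ref{group}(1).

From $s_i(\mathbf 1+\lambda e_i)=\mathbf 1+(\ell_i(\mathbf 1)-\lambda)e_i$ and $\ell_i(\mathbf 1)>0$, we see that
\[
S_i:=C\cap(\mathbf 1+\R e_i)=[\mathbf 1,s_i\mathbf 1]
\]
is a segment of positive length. It is a face of $C$, being the intersection of $C$ with a face of $O$.

Let $R$ be any one-dimensional face of $C$. By Lemma \ref{group}(2), after applying an element of $W$ we may assume that some $x\in\ri R$ lies in $\Delta$. By Lemma \ref{group}(3), the face of $O$ that has $x$ in its relative interior has the same affine hull as $R$. This hull is therefore a line $\mathbf 1+\R e_i$, and $R\subseteq S_i$ is bounded. So $C$ has no extreme ray. It contains no line either, so it is Minkowski.

It remains to determine $M(C)$, which is $W$-invariant because $W$ acts linearly and preserves $C$. Suppose that $x\in C\cap\Delta$ has two coordinates $x_i,x_j>1$. By Lemma \ref{group}(3), $x-\lambda(e_i+e_j)\in C$ for small $\lambda>0$. As $e_i+e_j\in0^+C$, we get $x\notin M(C)$. Hence $M(C)\cap\Delta\subseteq S_1\cup\cdots\cup S_n$. Conversely, let $x\in S_i$ and $x-e\in C$ with $e\in0^+C$. Since $S_i$ is a face, it contains $x+\R_+e$, so $e=0$. Thus $S_i\subseteq M(C)$. By Lemma \ref{group}(2),
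\[
M(C)=\bigcup_{g\in W}\bigcup_{i=1}^ngS_i.
\]
This is a countable union of closed segments of positive length, and so it has dimension one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} E. G. Bajm\'oczy and I. B\'ar\'any, On a common generalization of Borsuk's and Radon's theorem, \emph{Acta Math. Acad. Sci. Hungar.} 34 (1979), 347--350.

\bibitem{BS} L. J. Billera and B. Sturmfels, Fiber polytopes, \emph{Ann. of Math.} 135 (1992), 527--549.

\bibitem{De} M. Develin, Dimensions of tight spans, \emph{Ann. Comb.} 10 (2006), 53--61.

\bibitem{EL} D. Eppstein and M. L\"offler, Bounds on the complexity of halfspace intersections when the bounded faces have small dimension, \emph{Discrete Comput. Geom.} 50 (2013), 1--21; arXiv:1103.2575.

\bibitem{GGMT} M. A. Goberna, E. Gonz\'alez, J. E. Mart\'{\i}nez-Legaz and M. I. Todorov, Motzkin decomposition of closed convex sets, \emph{J. Math. Anal. Appl.} 364 (2010), 209--221.

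\bibitem{Kl} V. L. Klee, Extremal structure of convex sets, \emph{Arch. Math.} 8 (1957), 234--240.

\bibitem{MP16} J. E. Mart\'{\i}nez-Legaz and C. Pintea, Closed convex sets of Minkowski type, \emph{J. Math. Anal. Appl.} 444 (2016), 1195--1202.

\bibitem{MP23} J. E. Mart\'{\i}nez-Legaz and C. Pintea, Closed convex sets of Motzkin and generalized Minkowski types, arXiv:2301.09504 (2023).

\bibitem{MoP} B. D. Moldovan and C. Pintea, Conditions for the preservation of Motzkin decomposability and the Pareto bordered property under addition, \emph{J. Convex Anal.} 32 (2025), 1145--1157.

\bibitem{R70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Schu} A. Sch\"urmann, \emph{Computational Geometry of Positive Definite Quadratic Forms}, American Mathematical Society, 2009.

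\bibitem{Vi} \`E. B. Vinberg, Discrete linear groups generated by reflections, \emph{Math. USSR-Izv.} 5 (1971), 1083--1119.

\end{thebibliography}

\end{document}
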